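\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ff}{\mathbb{F}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bx}{\boldsymbol{x}}

\title{\bf A Short Proof of a Length Bound for Functional Batch Codes
with Small Recovery Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary linear functional batch code with locality $r$ stores $k$ bits as $n$
coded bits, so that any $t$ linear combinations of the $k$ bits, not necessarily
distinct, can be read from disjoint sets of at most $r$ coded bits each.
Oksner, Hollmann, Riet and Skachek showed by means of generating functions that
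such a code with $n\ge t+r$ satisfies
$2^k-1\le (n-(t-1)/2)(n-t)^{r-1}/(r-1)!$. In this note, we prove their theorem
in a few lines, by deleting $t-1$ coordinates and counting small subsets of the
remaining ones. The proof also replaces the factor $n-(t-1)/2$ by $n-t+1$. The
same count yields their three other closed-form bounds, each under its original
hypotheses.
\end{abstract}

\section{Introduction}

Batch codes, due to Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{IKOS}, allow
a storage system to answer several queries at once from disjoint sets of
servers. Zhang, Etzion and Yaakobi~\cite{ZEY} introduced the functional variant,
in which a query is an arbitrary linear combination of the data. Further results
on the length of these codes appear in~\cite{EZ,KRS,LR,NY}.

Oksner, Hollmann, Riet and Skachek~\cite{OHRS} bounded the length of a binary
linear functional batch code when each query may use at most $r$ servers. Their
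main theorem, which assumes that the length is at least the batch size plus $r$,
is recalled below as Theorem~\ref{thm:OHRS}. Its proof, the only earlier one
known to us, counts all the ways to choose $t$ disjoint recovery sets and
estimates their number through an exponential generating function.

In this note, we show that it is enough to count single recovery sets. If one
query is repeated $t$ times, then one of its recovery sets avoids the last $t-1$
servers. This observation and one estimate of a binomial coefficient prove the
theorem in its whole range, and in a sharper form for $t\ge2$
(Lemma~\ref{lem:count} and Theorem~\ref{thm:main}). The two tools involved,
puncturing and the sphere-covering count, are standard. Our contribution is to
notice that together they suffice. No result from the literature is used in the
proofs, apart from the arithmetic mean--geometric mean (AM--GM) inequality, and
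the main theorem does not need that either.

\section{Preliminaries and notation}

The letters $n,k,t,r$ always stand for positive integers, and
$[n]=\{1,\ldots,n\}$. We put $\binom{N}{j}=0$ for $j>N$, and an empty product
equals~$1$. All codes are binary and linear. A code is given by a $k\times n$
generator matrix $\bG=(\bg^{(1)}\mid\cdots\mid\bg^{(n)})$ over $\ff_2$, and
server $i$ holds the bit $\bx\cdot\bg^{(i)}$, where $\bx\in\ff_2^k$ is the data.
A \emph{query} is a nonzero vector $\ba\in\ff_2^k$; it asks for $\bx\cdot\ba$.
The next two definitions agree with those of~\cite{OHRS}.

\begin{definition}
A set $R\subseteq[n]$ is a \emph{recovery set} for the query $\ba$ if $\ba$ lies
in the span of the columns $\bg^{(i)}$, $i\in R$. Over $\ff_2$, this means that
$\ba=\sum_{i\in S}\bg^{(i)}$ for some nonempty $S\subseteq R$.
\end{definition}

\begin{definition}
The matrix $\bG$ generates an $[n,k,t,r]$ \emph{functional batch code} if any
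$t$ queries $\ba_1,\ldots,\ba_t$, with repetitions allowed, have pairwise
disjoint recovery sets $R_1,\ldots,R_t$ of size at most $r$. The parameter $r$
is called the \emph{locality}.
\end{definition}

\noindent
Recovery sets are nonempty, so every such code has $n\ge t$.

\subsection*{Prior results}

The statement that we reprove is the following.

\begin{theorem}[{\cite[Theorem 6]{OHRS}}]\label{thm:OHRS}
Every $[n,k,t,r]$ functional batch code with $n\ge t+r$ satisfies
\begin{equation}\label{eq:OHRS}
2^k-1\;\le\;\Bigl(n-\frac{t-1}{2}\Bigr)\frac{(n-t)^{r-1}}{(r-1)!}\;.
\end{equation}
\end{theorem}

For comparison, here is an outline of the proof in~\cite{OHRS}. Let
$\theta_{t,r}(n)$ count the ordered $t$-tuples of pairwise disjoint nonempty
subsets of $[n]$ of size at most $r$. A labelling argument adapted
from~\cite{ZEY} gives
\begin{equation}\label{eq:theta}
(2^k-1)^t\le\theta_{t,r}(n)\;.
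\end{equation}
The number $\theta_{t,r}(n)$ is extracted, as a multinomial sum, from its
exponential generating function $e^x(x+x^2/2!+\cdots+x^r/r!)^t$. The falling
factorials inside the sum are bounded by powers, and the sum is collapsed by the
multinomial theorem. The remaining falling factorial is bounded by AM--GM.
Finally, a sum of $r$ terms is bounded by $r$ times its last term, and $t$-th
roots are taken. Of these steps, only the bound on a sum of $r$ terms has a
counterpart in the proof of Theorem~\ref{thm:main} below.

We use two known ideas instead. The first is that removing a server lowers the
number of queries that can be served by at most one. This is in
\cite[Theorem~2]{ZEY} for functional codes, and earlier in~\cite{FVY} for
private information retrieval (PIR) codes. In \cite[Lemma~4.1]{KRS}, it is
combined with a rank argument to give $n\ge t+k-1$. The second is the
sphere-covering bound~\cite{CHLL}: if every vector of $\ff_2^k$ is a sum of at
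most $r$ out of $N$ given vectors, then $2^k\le\sum_{j=0}^r\binom{N}{j}$. The
connection between covering codes and functional codes with small recovery sets
was developed by Nassar and Yaakobi~\cite[Section~VII]{NY}. Both ideas are
carried out in full in the proof of Lemma~\ref{lem:count}.

\section{Lower bounds on the length}

All the bounds in this section come from one count.

\begin{lemma}\label{lem:count}
Every $[n,k,t,r]$ functional batch code satisfies
\begin{equation}\label{eq:count}
2^k-1\;\le\;\sum_{j=1}^{r}\binom{n-t+1}{j}\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ba$ be a query. The batch $(\ba,\ldots,\ba)$ has $t$ pairwise disjoint
recovery sets of size at most $r$. At most $t-1$ of them meet the last $t-1$
positions, so one of them lies in $[n-t+1]$. Hence each of the $2^k-1$ queries
equals $\sum_{i\in S}\bg^{(i)}$ for some $S\subseteq[n-t+1]$ with
$1\le|S|\le r$. The right-hand side of~\eqref{eq:count} is the number of such
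sets $S$.
\end{proof}

\begin{theorem}\label{thm:main}
Every $[n,k,t,r]$ functional batch code with $n\ge t+r$ satisfies
\begin{equation}\label{eq:main}
2^k-1\;\le\;(n-t+1)\,\frac{(n-t)^{r-1}}{(r-1)!}\;.
\end{equation}
\end{theorem}

\begin{proof}
Put $m=n-t\ge r$. For $j\in[r]$ we have $r!/j!=(j+1)\cdots r\le m^{r-j}$, so
\[
\binom{m+1}{j}\;\le\;(m+1)\,\frac{m^{j-1}}{j!}\;\le\;(m+1)\,\frac{m^{r-1}}{r!}\;.
\]
Apply this to each of the $r$ terms in~\eqref{eq:count}.
\end{proof}

Since $n-t+1\le n-(t-1)/2$, this completes the proof of Theorem~\ref{thm:OHRS}.

\begin{remark}
The deletion of $t-1$ positions matters. Counting all $t$ recovery sets of each
query inside $[n]$, in the manner of \cite[Theorem~7]{NY}, gives
$t(2^k-1)\le\sum_{j=1}^r\binom{n}{j}$, and this does not imply~\eqref{eq:OHRS}.
For $(n,k,t,r)=(33,7,30,3)$ it reads $3810\le6017$ and holds, whereas the two
sides of~\eqref{eq:OHRS} are $127$ and $83.25$.
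\end{remark}

We now derive the other three closed-form bounds of~\cite{OHRS}.

\begin{corollary}\label{cor:root}
Every $[n,k,t,r]$ functional batch code with $n\ge t+r$ satisfies
\[
n\;\ge\;t-\frac1r+\bigl((2^k-1)(r-1)!\bigr)^{1/r}\;.
\]
\end{corollary}

\begin{proof}
By AM--GM, $(n-t+1)(n-t)^{r-1}\le(n-t+1/r)^r$. Insert this into~\eqref{eq:main}.
\end{proof}

This implies \cite[Corollary~1]{OHRS}, which has $(t+1)/(2r)$ in place of $1/r$.
The next statement is \cite[Theorem~7]{OHRS}. Its hypothesis allows $n<t+r$, so
we go back to Lemma~\ref{lem:count}.

\begin{theorem}\label{thm:second}
Every $[n,k,t,r]$ functional batch code with $n\ge\max\{t+1,2r-1\}$ satisfies
\[
n\;\ge\;\frac{t+r}{2}-1+\bigl((2^k-1)(r-1)!\bigr)^{1/r}\;.
\]
\end{theorem}

\begin{proof}
Put $N=n-t+1$, so that $2\le N\le n$, and put
\[
z\;=\;n+1-\frac{t+r}{2}\;=\;\frac{n+N-2r}{2}+\frac{r+1}{2}\;>\;0\;.
\]
It suffices to show that $r!\binom{N}{j}\le z^r$ for $1\le j\le\min\{r,N\}$,
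since~\eqref{eq:count} then gives $(2^k-1)(r-1)!\le z^r$. Now
\[
r!\binom{N}{j}\;=\;N(N-1)\cdots(N-j+1)\cdot(j+1)(j+2)\cdots r
\]
is a product of $r$ positive numbers whose sum is $j(N-j)+r(r+1)/2$. By AM--GM,
we only have to check that
\begin{equation}\label{eq:check}
j(N-j)\;\le\;\frac{r(n+N-2r)}{2}\;.
\end{equation}
If $N\ge2r-1$, then $r(N-r)-j(N-j)=(r-j)(N-r-j)\ge0$, and~\eqref{eq:check}
follows from $N\le n$. If $N\le2r-2$, then
\[
j(N-j)\;\le\;\frac{N^2}{4}\;\le\;\frac{(N+2)(N-1)}{4}\;\le\;\frac{r(N-1)}{2}
\;\le\;\frac{r(n+N-2r)}{2}\;,
\]
where the last three steps use $N\ge2$, $N+2\le2r$ and $n\ge2r-1$, in this order.
\end{proof}

\begin{remark}
The proof of this bound in~\cite{OHRS}, which also relies on AM--GM, applies
inequality~(4) of that paper at the lengths $n,n-1,\ldots,n-t+1$. That
inequality is established there for lengths at least $2r-1$, so the argument as
written covers the case $N\ge2r-1$. The second case above supplies the rest of
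the stated range.
\end{remark}

For locality two, no assumption on $n$ is needed.

\begin{theorem}\label{thm:two}
Every $[n,k,t,2]$ functional batch code satisfies
\[
n\;\ge\;\sqrt{2(2^k-1)}+t-\frac32\;.
\]
\end{theorem}

\begin{proof}
With $N=n-t+1$, Lemma~\ref{lem:count} gives $2(2^k-1)\le N(N+1)\le(N+1/2)^2$.
\end{proof}

This exceeds the lower bound $\sqrt{2(2^k-1)}+3t/4-5/4$ of
\cite[Theorem~8]{OHRS} by $(t-1)/4$.

\section{Numerical comparison}

Table~\ref{tab:compare} evaluates Theorem~\ref{thm:two}, rounded up, at the
parameters $r=2$, $t=2^k$ used in \cite[Table~2]{OHRS}. The other columns are
quoted from that table. The last one is the length of the double-simplex
code~\cite{LR}. This length is known to be optimal for $t=2^k$, even without a
restriction on the locality \cite[Lemma~3.6]{KRS}, so the table serves only to
compare the methods.

\begin{table}[h!]
\small
\centering
\begin{tabular}{|c|c|c|c|c|c|}
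\hline
$k$ & $t$ & \cite[Theorem 8]{OHRS} & Theorem~\ref{thm:two} &
\eqref{eq:theta} with exact $\theta_{t,2}(n)$ & Double simplex\\
\hline
2 & 4   & 5   & 5   & 5   & 6\\
3 & 8   & 9   & 11  & 10  & 14\\
4 & 16  & 17  & 20  & 19  & 30\\
5 & 32  & 31  & 39  & 38  & 62\\
6 & 64  & 58  & 74  & 74  & 126\\
7 & 128 & 111 & 143 & 146 & 254\\
\hline
\end{tabular}
\caption{Three lower bounds on $n$, and the optimal length, for $r=2$ and $t=2^k$.}
\label{tab:compare}
\end{table}

In every row, using Lemma~\ref{lem:count} directly gives the same value as
Theorem~\ref{thm:two}. Thus the lemma implies all four closed-form bounds
of~\cite{OHRS}, but it does not supersede the exact evaluation
of~\eqref{eq:theta}: it is stronger for $k=3,4,5$ and weaker for $k=7$.

\section{Conclusions}

The four closed-form length bounds of Oksner, Hollmann, Riet and Skachek follow,
under their original hypotheses, from the sphere-covering count applied to
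$n-t+1$ columns of the generator matrix. Three of them, including the main
theorem, become sharper for $t\ge2$. Only batches of $t$ equal queries were used.
Hence Lemma~\ref{lem:count} and all the bounds derived from it hold equally for
binary linear functional PIR codes with locality $r$, which are required to serve
only such batches.

\end{document}
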